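# Blending Beats Forwarding in Experimental Design Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an experimental design network, congested links force a choice of which training samples to forward. We ask whether relays should add samples together instead. For Gaussian sources and the D-optimal objective, the answer is yes: $k$ independent samples with different covariances are always less informative, in expectation, than $k$ independent samples with the average covariance. This holds for every dimension, prior and noise level. It is tight, fails over the complex numbers, and yields a reverse van der Waerden inequality. In networks with a gateway, we use it to build one code that serves all learners at once. Each learner does as well as under optimal forwarding with the network to itself, up to a factor $\min\{|\mathcal S|,|\mathcal L|\}$ in noise variance, where $\mathcal S$ and $\mathcal L$ are the sources and learners. This factor is optimal. The best blend solves a concave program, for which we give a distributed approximation scheme, whereas the best forwarding schedule is NP-hard to approximate within some constant.

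**Index Terms.** Experimental design, Gaussian sources, multicast, network coding, random determinants.

## I. Introduction

Li et al. [1] consider a network in which Gaussian sources stream labeled samples to learners that perform Bayesian linear regression. They allocate multicast rates so that the learners' total expected D-optimal utility is within $1-1/e$ of the best allocation. A relay in their model may copy a sample or drop it.

Gaussian sources permit a third operation. If $(x,y)$ and $(x',y')$ obey the same linear model, so does $(x+x',y+y')$. Its feature is again Gaussian, and it still occupies one packet. We call a normalized sum of this kind a *blend*. Suppose a bottleneck has room for two packets. Should it carry one sample from each of two sources, or two independent blends of both?

Blending appears wasteful. If the sources measure orthogonal directions, forwarding gives orthogonal features, while two blends may be nearly parallel. Blending then halves the expected squared determinant. Nevertheless, we show that it never lowers the expected *log*-determinant. We make the following **contributions**:

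- We prove that averaging the covariances of independent real Gaussian samples increases expected D-optimal utility (Thm. 1).
- In networks with a gateway, we deliver to every learner its own max-flow of independent blends. Sharing the network then costs only a factor in noise variance (Thm. 2). Aggregate utility can exceed the *exact optimum* of the problem in [1] by a factor approaching $\min\{|\mathcal S|,|\mathcal L|\}$.
- We show that, for each learner, blending is optimal among all linear codes when there are two sources. For any number of sources, it is optimal up to a factor $3.57$ in noise variance (Thm. 3).
- We compute a near-optimal blend by a distributed algorithm, and show that forwarding has no approximation scheme unless P = NP (Thms. 4 and 5).

The main technical obstacle is that utility is not jointly concave in the covariances, so symmetry alone does not give Thm. 1. We instead find the exact law of the determinant contributed by two samples. In this law, the effect of unequal covariances appears as a perfect square.

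Sec. II discusses prior work and Sec. III gives the model. Secs. IV and V contain the main results, and Sec. VI gives a weaker guarantee for arbitrary topologies. Sec. VII examines tightness, and Sec. VIII concludes.

## II. Related Work

**Experimental Design.** Liu et al. [2] introduced experimental design networks, and Li et al. [1] added Gaussian sources, multicast and decentralization. Both forward samples unchanged. We compare against optimal forwarding, so our gains persist under any improvement of their approximation ratio. Selecting vectors to maximize a determinant is well studied [3], [4]. Sun and Vondrák [4] form random linear combinations of vectors as an intermediate step before rounding to a selection. Our hardness proof adapts the disjoint-sets reduction of Çivril and Magdon-Ismail [5].

**Network Coding.** Generic linear codes give every receiver a subspace of max-flow dimension [6], [7], and reversed multicast codes compute sums [8]. Our code combines these two known constructions. Receivers with unequal max-flows generally cannot decode their subspaces [9], but Gaussian learners do not need to. Linear mixing has also been used for signal estimation in networks [10] and to protect regression against stragglers [11]. To our knowledge, no earlier work shows that it dominates selection for D-optimal design.

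**Gaussian Determinants.** Concavity in a covariance *shared* by all rows is classical [12]. In complex multiuser channels, unequal covariances can increase capacity [13]. Thm. 1 rules this out over the reals. Barvinok [14] estimates mixed discriminants by squared Gaussian determinants, and our Lem. 2 is a grouped form of his bound on the expected logarithm. Gurvits [15] bounds the expected squared determinant from below by a capacity. We bound its expected logarithm from above by the same capacity.

## III. Problem Formulation

We keep the sources, learners and objective of [1], with a single label type. Logarithms are natural, $\gamma$ is Euler's constant, and $\xi,\xi_1,\xi_2,\dots$ are independent standard normals. Recall that $\mathbb E\log\xi^2=-\log(2e^\gamma)$.

**Network.** The network is a directed acyclic graph. During the acquisition period $T$, link $e$ carries at most $\mu^eT$ packets, an integer. A packet is a vector in $\mathbb R^{d+1}$, and arithmetic is exact.

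**Data Sources.** Source $s\in\mathcal S$ holds a fixed number of independent pairs $(x,y)$. Here $x\sim N(0,\Sigma_s)$ and $y=x^\top\beta+\epsilon$, with independent noise $\epsilon\sim N(0,\sigma_s^2)$. We divide each pair by $\sigma_s$. The noise then has unit variance, and the feature has covariance $C_s=\Sigma_s/\sigma_s^2\succeq0$.

**Learners.** Learner $\ell\in\mathcal L$ has a Gaussian prior with covariance $\Sigma_0^\ell\succ0$. Samples whose features are the rows of $X$ raise the log-determinant of its precision matrix by
$$G^\ell(X)=\log\det(I+X\Sigma_0^\ell X^\top).$$
Its utility is $\mathbb E\,G^\ell(X)$. Let $\Phi_k^\ell(A)$ denote the utility of $k$ independent $N(0,A)$ rows. It depends only on the eigenvalues of $A\Sigma_0^\ell$, so
$$\Phi_k^\ell(A)=\mathbb E\log\det(I_k+ZAZ^\top),\tag{1}$$
where $Z$ has $k$ independent $N(0,\Sigma_0^\ell)$ rows. Hence $\Phi_k^\ell$ is concave and nondecreasing in $A$.

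**Linear Codes.** In a *linear code*, every packet leaving a node is a linear combination of packets available there. As with the rates in [1], the coefficients do not depend on the data. Stack all source pairs as $[X\ y]$. A learner receives $M[X\ y]$ for some matrix $M$. If the rows of $P$ are an orthonormal basis of the row space of $M$, then $Py$ has white noise, and the learner's utility is $\mathbb E\,G^\ell(PX)$.

*Forwarding* codes only copy packets. A *blend* with probability vector $p$ is $\sum_s\sqrt{p_s}\,(x_s,y_s)$, using one fresh pair per source. It has unit noise and feature covariance $C(p)=\sum_sp_sC_s$.

**Gateway Networks.** Except in Sec. VI, our network results use the following assumption.

**Assumption 1.** *A gateway node lies on every source–learner path. Let $k_\ell\ge1$ be the max-flow, in packets, from the gateway to $\ell$. Every source holds at least $\max_\ell k_\ell$ pairs and has at least this max-flow to the gateway.*

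The condition concerns each source separately, so sources may share links. The gateway need not be able to receive all of their data.

**Benchmarks.** Let $V^\ell(p)=\Phi^\ell_{k_\ell}(C(p))$ and $\mathrm{BLD}_\ell=\max_pV^\ell(p)$. Let $\mathrm{FWD}_\ell$ and $\mathrm{LIN}_\ell$ be the suprema of learner $\ell$'s utility over forwarding codes and over linear codes. All three benchmarks ignore the other learners. Appending $[c]$, as in $\mathrm{FWD}_\ell[c]$, means that all noise variances are multiplied by $c$.

## IV. Centralized Design

### A. The Blending Inequality

**Theorem 1.** *Let $A_1,\dots,A_k\succeq0$ be real $d\times d$ matrices with average $\bar A$. Let $X$ have independent rows $N(0,A_i)$, and let $\bar X$ have $k$ independent rows $N(0,\bar A)$. For every prior and every continuous, nondecreasing, concave $\phi:[0,\infty)\to\mathbb R$,*
$$\mathbb E\,\phi(G^\ell(X))\le\mathbb E\,\phi(G^\ell(\bar X)).$$
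*For $\phi(t)=t$, the inequality is strict unless $A_1=\dots=A_k$.*

The proof is in App. A. The covariance $\bar A$ does not depend on the prior, so one replacement benefits all learners, including risk-averse ones. The key step is the following identity.

**Lemma 1.** *Let $x_i\sim N(0,A_i)$, $i=1,2$, be independent. Let $Z$ be a standard Gaussian $2\times d$ matrix, and let $\omega$ be independent and uniform on the unit circle. Put*
$$S_i=I_2+ZA_iZ^\top,\qquad W=S_1^{1/2}\begin{pmatrix}0&1\\-1&0\end{pmatrix}S_2^{1/2}.$$
*Then $\det(I_d+x_1x_1^\top+x_2x_2^\top)$ has the same law as $\|W\omega\|^2$, and*
$$\mathbb E_\omega\log\|W\omega\|^2=\log\Big[\det\frac{S_1+S_2}2-\frac14\big(\sqrt{\det S_1}-\sqrt{\det S_2}\big)^2\Big].\tag{2}$$

Thm. 1 also has a consequence outside networking. Define
$$\delta_k=\sum_{j=1}^k(\log j-\mathbb E\log\chi_j^2).$$
By the standard digamma bounds, the $j$-th term lies between $1/j$ and $1/j+1/(3j^2)$. Thus $\log k\le\delta_k\le\log k+2$.

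**Corollary 1.** *Let $k=d$, and suppose that $\mathrm{Cap}=\inf\{\det\sum_it_iA_i: t_i>0,\ \prod_it_i=1\}$ is positive. Then*
$$\mathbb E\log\big[(\det X)^2\big]+\delta_k\ \le\ \log\Big(\frac{k!}{k^k}\mathrm{Cap}\Big)\ \le\ \log\mathbb E\big[(\det X)^2\big].$$
*Both are equalities when the $A_i$ coincide.*

The right inequality is Gurvits's van der Waerden bound [15, Cor. 2.5], since $\mathbb E[(\det X)^2]$ is the mixed discriminant $\partial_{t_1}\cdots\partial_{t_k}\det\sum_it_iA_i$. The left one is proved in App. A.

For example, let $X$ have independent entries whose variances form a doubly stochastic matrix, so that $\mathrm{Cap}=1$. The flat matrix *minimizes* the expected squared determinant, which is the permanent, yet *maximizes* the expected logarithm.

### B. Multicast Code

Our code adds the sources' pairs on their way to the gateway and distributes the result by a generic linear code. Each learner orthonormalizes the combinations it receives. By Gaussian rotation invariance, it then holds independent blends without decoding any original sample.

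**Theorem 2.** *Under Asm. 1, let $m=\min\{|\mathcal S|,|\mathcal L|\}$.*

*(a) For every $p$, one linear code gives every learner $\ell$ utility $V^\ell(p)$. Only the sources' coefficients depend on $p$.*

*(b) Suppose that, for each $s$, learner $\ell$ is forwarded at most $k_\ell p_s$ pairs from source $s$. Then its utility is at most $V^\ell(p)$. The same holds for independent Poisson counts with means at most $k_\ell p_s$. In particular, $\mathrm{FWD}_\ell\le\mathrm{BLD}_\ell$.*

*(c) There is a single $p$ such that, for all $\ell$,*
$$V^\ell(p)\ \ge\ \mathrm{BLD}_\ell[m]\ \ge\ \mathrm{FWD}_\ell[m]\ \ge\ \mathrm{FWD}_\ell-k_\ell\log m.$$

The proof is in App. B. Suppose that all learners sit behind one shared link, whose capacity $k$ equals every $k_\ell$. The multicast constraint of [1] on the rates $\lambda^\ell_s$ then reads $T\sum_s\max_\ell\lambda_s^\ell\le k$. By (b), for every feasible allocation there is a blend that is at least as good for *every* learner. The same holds for every forwarding code.

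With several distinct bottlenecks, one blend need not dominate forwarding. Part (c) bounds the loss in that case.

### C. Comparison with All Linear Codes

**Theorem 3.** *Under Asm. 1, every learner satisfies:*

*(a) $\mathrm{LIN}_\ell=\mathrm{BLD}_\ell$ if $|\mathcal S|=2$;*

*(b) $\mathrm{LIN}_\ell[2e^\gamma]\le\mathrm{BLD}_\ell$;*

*(c) $\mathrm{LIN}_\ell\le\mathrm{FWD}_\ell+|\mathcal S|(\log k_\ell+2)$.*

The proof is in App. C. By (b), the code of Thm. 2(c) gives every learner at least $\mathrm{LIN}_\ell[2e^\gamma m]$, where $2e^\gamma<3.57$. By (c), a lone learner with many packets per source gains little utility from any code. The large gains arise in multicast and in computation.

## V. Distributed Algorithm

By Thm. 2(a), every $p$ is feasible, so no link prices are needed. By Eq. (1), the aggregate utility $V=\sum_\ell V^\ell$ is concave. We can therefore apply standard projected stochastic gradient ascent. Each learner needs to know only its own prior, its max-flow and the matrices $C_s$.

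Fix $\varepsilon\in(0,1)$ and set
$$B=\frac{|\mathcal S|\sum_\ell k_\ell}{\varepsilon},\qquad K=\Big\lceil\frac{2B^2}{\varepsilon^2}\Big\rceil,\qquad\eta=\frac{\sqrt2}{B\sqrt K}.$$
Let $\Delta_\varepsilon$ be the set of probability vectors with all entries at least $\varepsilon/|\mathcal S|$. Starting from the uniform $p$, repeat the following $K$ times:

1. The gateway announces $p$.
2. Each learner draws a fresh $Z$ with $k_\ell$ rows as in Eq. (1). For every $s$, it returns
$$h_s^\ell=\operatorname{tr}\big[(I+ZC(p)Z^\top)^{-1}ZC_sZ^\top\big].$$
3. The gateway replaces $p$ by the Euclidean projection of $p+\eta\sum_\ell h^\ell$ onto $\Delta_\varepsilon$.

The gateway then sends the average $\hat p$ of the announced vectors to the sources.

**Theorem 4.** *The output satisfies $\mathbb E\,V(\hat p)\ge(1-\varepsilon)\max_pV(p)-\varepsilon$.*

The number of rounds does not depend on the dimension, priors or noise. With one learner, or one shared bottleneck as above, $\max_pV(p)$ is at least the forwarding optimum. No comparable algorithm exists for forwarding itself, unless P = NP.

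**Theorem 5.** *For some constant $\varepsilon_0>0$, it is NP-hard to approximate $\mathrm{FWD}_\ell$ within $1-\varepsilon_0$, even for one learner behind one link.*

Both proofs are in App. D.

## VI. Arbitrary Topologies

Without a gateway, sharing the network still costs only an additive constant. However, our constant now depends on the topology.

**Theorem 6.** *Fix an acyclic network, its capacities and the number of pairs at each source. There are a linear code and a constant $c$ such that every learner has utility at least $\mathrm{LIN}_\ell-c$, for all dimensions, covariances, priors and noise levels.*

The proof is in App. E.

## VII. Analytical Evaluation

We test the theorems on exactly solvable instances, letting the signal strength $\rho$ tend to infinity. The prior covariance is $I$ unless stated otherwise. For square $X=\sqrt\rho\,X_0$, monotone convergence then gives $\mathbb E\,G(X)-k\log\rho\to\mathbb E\log[(\det X_0)^2]$.

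**Multicast Gain.** Let $m$ sources and $m$ learners share a one-packet link, with $C_s=\rho\,e_se_s^\top$. Let $\Sigma_0^\ell$ be diagonal, with entry $1$ in position $\ell$ and $1/\rho$ elsewhere. The priors act like side information in index coding [18]. Any nonzero coded packet, once normalized, is distributed as a blend with some weights $p$. It gives learner $\ell$ utility
$$\mathbb E\log\Big(1+\rho p_\ell\xi_\ell^2+\sum_{s\ne\ell}p_s\xi_s^2\Big).$$
Uniform weights yield $m\log\rho-O(1)$ in total. A forwarded pair yields at most $\log(1+\rho)+(m-1)\log2$ in total. Since $G^\ell$ is subadditive over rows, this also bounds every feasible Poisson allocation. The gain therefore tends to $m$.

Moreover, every code has $p_\ell\le1/m$ for some $\ell$. That learner gets at most $\mathbb E\log(2+\rho\xi^2/m)=\mathrm{FWD}_\ell-\log m+o(1)$. So no linear code improves the factor $m$ in Thm. 2(c).

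**Two Orthogonal Sources.** Let $k=d=2$ and $A_i=\rho\,e_ie_i^\top$. Let $R$ be a product of independent $\chi_1^2$ and $\chi_2^2$ variables, and let $\theta$ be an independent uniform angle. The squared determinant has law $\rho^2R\cos^2\theta$ under forwarding and $\rho^2R/4$ under blending. Also, $\mathbb E\log\cos^2\theta=\log\frac14$. This has four consequences.

- *Thm. 1 is tight.* Both utilities equal $2\log\rho-2\gamma-2\log2+o(1)$.
- *The logarithm cannot be replaced by any positive power.* By strict Jensen, $\mathbb E|\cos\theta|^{2q}>4^{-q}$ for every $q>0$.
- *The result fails for mean squared error.* The utility gain from blending is positive and tends to zero, so its derivative in $\log\rho$ is negative somewhere. That derivative equals the expected trace of the posterior covariance under forwarding minus that under blending.
- *The result fails for complex Gaussians.* Apart from $2\log\rho$, the limits are then $-2\gamma$ for forwarding and $-2\gamma+1-\log4$ for blending.

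**Partial Averaging.** Let $k=d$ and $A_i=\rho\,e_ie_i^\top$. Replace each $A_i$ by $(A_i+A_{i+1})/2$, cyclically. Then $\det X_0$ changes from $\Pi$ to $2^{-k/2}(\Pi\pm\Pi')$, where $\Pi$ and $\Pi'$ are independent products of $k$ standard normals. Since $\log\Pi^2$ has variance $O(k)$,
$$\mathbb E\max(\log\Pi^2,\log\Pi'^2)=\mathbb E\log\Pi^2+O(\sqrt k).$$
The limiting utility thus *falls* by at least $k\log2-O(\sqrt k)$. Utility is symmetric in the $A_i$, so it is not jointly concave.

**Three Sources.** Let $k=d=2$ and $C_s=\rho\,u_su_s^\top$, for unit vectors $u_1,u_2,u_3$ at $120^\circ$. By symmetry and concavity, the best blend has covariance $\rho I/2$, whose utility we found above. Now take one pair per source and use $P=\sqrt{2/3}\,[u_1\ u_2\ u_3]$. Then
$$\det(PX)=\tfrac\rho2(\xi_1\xi_2+\xi_1\xi_3+\xi_2\xi_3)=\tfrac\rho4\,\chi_3^2\,(3t^2-1),$$
with $t$ uniform on $[-1,1]$. We have $\mathbb E\log\chi_3^2=2-\gamma-\log2$ and
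$$\int_0^1\log|3t^2-1|\,dt=\log2-2+\tfrac1{\sqrt3}\log(2+\sqrt3).$$
In the limit, this code beats every blend by $\frac2{\sqrt3}\log(2+\sqrt3)-2\log2>0.13$. Hence Thm. 3(a) does not extend to three sources.

## VIII. Conclusion

For real Gaussian sources and the D-optimal objective, independent blends are at least as informative as the same number of forwarded samples. In gateway networks, this replaces a hard selection problem by a concave one, and lets learners share links at a cost in noise alone. Our analysis assumes exact arithmetic and coefficients that do not depend on the data. Finite-precision packets, and the best constants in Thms. 3(b) and 6, remain open.

## Appendix A. Proof of Theorem 1

In the appendices, we drop the superscript $\ell$ when the learner is fixed.

*Proof of Lemma 1.* Let $\Gamma$ be the Gram matrix of $x_1,x_2$. The determinant in the lemma equals $D=\det(I_2+\Gamma)$. Take $Z$ independent of the $x_i$, and let
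$$Y=Z[x_1\ x_2]+\Xi,$$
where $\Xi$ is an independent standard Gaussian $2\times2$ matrix. We compute the law of $(\det Y)^2$ in two ways.

Given $Z$, the *columns* of $Y$ are independent with covariances $S_1$ and $S_2$. Write them as $S_i^{1/2}h_i$, with $h_1,h_2$ standard Gaussian and independent of each other and of $Z$. Then $\det Y=h_1^\top Wh_2$. Given $(Z,h_2)$, this is $N(0,\|Wh_2\|^2)$. Writing $h_2=\|h_2\|\omega$ gives
$$(\det Y)^2\overset d=R\,\|W\omega\|^2,\qquad R=\xi^2\|h_2\|^2,$$
with $R$ independent of $(Z,\omega)$.

Given $x_1,x_2$, the *rows* of $Y$ are independent $N(0,I_2+\Gamma)$. So $Y=H(I_2+\Gamma)^{1/2}$, with $H$ standard Gaussian and independent of $\Gamma$. The previous computation with $S_1=S_2=I$ shows that $(\det H)^2\overset d=R$. Hence $(\det Y)^2\overset d=RD$, with independent factors.

The characteristic function of $\log\chi_j^2$ is $2^{it}$ times a ratio of gamma functions, so it never vanishes. The same is then true for $\log R$. Taking logarithms in the two representations and dividing characteristic functions gives $D\overset d=\|W\omega\|^2$.

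Let $a,b>0$ be the singular values of $W$. For a uniform angle $\theta$,
$$\|W\omega\|^2=a^2\cos^2\theta+b^2\sin^2\theta=\Big|\frac{a+b}2+\frac{a-b}2e^{2i\theta}\Big|^2.$$
Since $|a-b|<a+b$, the mean value property of $\log|z|$ gives
$$\mathbb E_\omega\log\|W\omega\|^2=\log\frac{(a+b)^2}4.$$
Finally, $ab=\sqrt{\det S_1\det S_2}$ and
$$a^2+b^2=\operatorname{tr}(S_1\operatorname{adj}S_2)=\det(S_1+S_2)-\det S_1-\det S_2.$$
Substitution yields Eq. (2). ∎

*Proof of Theorem 1.* Multiplying all features by $\Sigma_0^{1/2}$, we may assume $\Sigma_0=I$. We first replace two covariances, say $A_1$ and $A_2$, by their average.

Condition on the other rows and put $Q=I+\sum_{i>2}x_ix_i^\top$. Then $G=\log\det Q+\log D$, where $D$ is the determinant of Lem. 1 for the covariances $Q^{-1/2}A_iQ^{-1/2}$. Jensen's inequality in $\omega$, Eq. (2) and the monotonicity of $\phi$ give
$$\mathbb E[\phi(G)\mid Q]\le\mathbb E_Z\,\phi\Big(\log\det Q+\log\det\frac{S_1+S_2}2\Big).$$
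After the replacement, both $S_i$ become $(S_1+S_2)/2$. Then $a=b$ and $\|W\omega\|^2=\det\frac{S_1+S_2}2$. By Lem. 1, the right side above is therefore the conditional expectation of $\phi(G)$ after the replacement.

If $A_1\ne A_2$, then $\det S_1-\det S_2$ is a nonzero polynomial in $Z$, as one sees by setting the second row of $Z$ to zero. The square in Eq. (2) is then positive almost surely. So the step is strict for $\phi(t)=t$.

Now repeatedly average the two covariances that are farthest apart in Frobenius norm. A step lowers $\sum_i\|A_i-\bar A\|_F^2$ by half their squared distance, which is at least a $1/(2k)$ fraction of this sum. Hence all $A_i$ converge to $\bar A$. Writing $x_i=A_i^{1/2}z_i$ with $z_i$ standard Gaussian, dominated convergence shows that $\mathbb E\,\phi(G)$ is continuous in the $A_i$. This completes the proof. ∎

*Proof of Corollary 1.* Apply Thm. 1 with $\Sigma_0=\rho I$, subtract $k\log\rho$, and let $\rho\to\infty$. The squared determinant of a standard Gaussian matrix is a product of independent $\chi_1^2,\dots,\chi_k^2$. Therefore
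$$\mathbb E\log[(\det X)^2]\le\log\det\bar A+\log k!-\delta_k.$$
Replacing $A_i$ by $t_iA_i$, with $\prod_it_i=1$, leaves the left side unchanged. Take the infimum over $t$. If all $A_i$ equal $A$, then $\mathrm{Cap}=k^k\det A$, and all three quantities in the corollary equal $\log(k!\det A)$. ∎

## Appendix B. Proof of Theorem 2

(a) Let $k=\max_\ell k_\ell$, and split each link into parallel one-packet links. Following [7], treat the coding coefficients as indeterminates. Source $s$ injects $k$ packets, the rows of a matrix $E_s$. The gateway forms $k$ combinations $E=\sum_sM_sE_s$, and learner $\ell$ receives $N_\ell E$.

Routing along $k$ disjoint paths from $s$ shows that $\det M_s$ is a nonzero polynomial. Likewise, $N_\ell$ has a minor of order $k_\ell$ that is a nonzero polynomial. Choose real coefficients at which none of these polynomials vanishes. By the cut bound, $N_\ell$ then has rank exactly $k_\ell$.

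Let $D_s$ hold $k$ pairs of source $s$ as rows, and inject $E_s=\sqrt{p_s}\,M_s^{-1}D_s$. Then $E=\sum_s\sqrt{p_s}D_s$ consists of $k$ independent blends. Learner $\ell$ computes $OE$, where the rows of $O$ are an orthonormal basis of the row space of $N_\ell$. The (feature, noise) rows of $E$ are i.i.d. centered Gaussian vectors. Those of $OE$ are therefore i.i.d. with the same law.

(b) Suppose the learner receives $n_s\le k_\ell p_s$ pairs from each source $s$. Pad them with zero rows to $k_\ell$ rows. The average covariance is $\sum_sn_sC_s/k_\ell\preceq C(p)$, so Thm. 1 and Eq. (1) give the claim. Every forwarding code has $\sum_sn_s\le k_\ell$, so $\mathrm{FWD}_\ell\le\mathrm{BLD}_\ell$.

For Poisson counts, first raise the means to $k_\ell p_s$, which cannot lower utility. The total count $N$ has mean $k_\ell$, and $\mathbb E[n_s\mid N]=Np_s$. By Thm. 1 and concavity in Eq. (1), the utility is at most $\mathbb E\,\Phi_N(C(p))$. The increments of $N\mapsto\Phi_N(C(p))$ are
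$$\mathbb E\log\big(1+x^\top(\Sigma_0^{-1}+X^\top X)^{-1}x\big),$$
where $X$ holds $N$ blends and $x$ is a further one. They do not increase with $N$. Jensen's inequality thus gives $\mathbb E\,\Phi_N(C(p))\le V^\ell(p)$.

(c) Let $p^\ell$ attain $\mathrm{BLD}_\ell[m]$, and put $\kappa=\sum_s\max_\ell p_s^\ell$. Then $\kappa\le m$. The vector $p_s=\max_\ell p_s^\ell/\kappa$ satisfies $C(p)\succeq C(p^\ell)/m$ for every $\ell$, which gives the first inequality. The second is (b). For the third, apply $\log(1+t/m)\ge\log(1+t)-\log m$ to the at most $k_\ell$ eigenvalues of $X\Sigma_0X^\top$. ∎

## Appendix C. Proof of Theorem 3

Fix a learner and a linear code, and write $k=k_\ell$. By the cut bound, $P$ has $r\le k$ rows. Let $P_s$ consist of the columns that belong to source $s$, so that $\sum_sP_sP_s^\top=I_r$. Rows $i$ and $j$ of $PX$ have cross-covariance $\sum_s(P_sP_s^\top)_{ij}C_s$.

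(a) Rotate the rows of $P$ so that $P_1P_1^\top$ is diagonal. Then $P_2P_2^\top=I-P_1P_1^\top$ is diagonal too. The rows of $PX$ are thus independent, with covariances in the convex hull of $C_1$ and $C_2$. Padding with zero rows and applying Thm. 1 gives $\mathrm{LIN}_\ell\le\mathrm{BLD}_\ell$. Thm. 2(a) gives the reverse inequality.

(b) Let $v_1,\dots,v_k$ be the rows of $PX$, padded with zeros, and condition on them. The map
$$u\mapsto\log\det\Big(I+\Sigma_0\sum_ie^{u_i}v_iv_i^\top\Big)$$
is convex. Indeed, by Cauchy–Binet it is the logarithm of a nonnegative combination of exponentials of linear forms. Apply Jensen's inequality with $u_i=\log\xi_i^2$, and then Thm. 1 to the independent Gaussian rows $\xi_iv_i$:
$$G\big(PX/\sqrt{2e^\gamma}\big)\le\mathbb E_\xi\log\det\Big(I+\Sigma_0\sum_i\xi_i^2v_iv_i^\top\Big)\le\Phi_k\Big(\frac1k\sum_iv_iv_i^\top\Big).$$
The last argument has mean $\sum_s\|P_s\|_F^2C_s/k$, and $\sum_s\|P_s\|_F^2=r\le k$. Concavity and monotonicity of $\Phi_k$ finish the proof.

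(c) We need the following bound.

**Lemma 2.** *If $X$ has $n_s$ independent rows from each source $s$, then $\log\mathbb E\,e^{G(X)}\le\mathbb E\,G(X)+\sum_s\delta_{n_s}$, where $\delta_0=0$.*

*Proof.* The geometric mean $\exp\mathbb E\log f$ is concave and homogeneous in $f\ge0$, hence superadditive.

Fix all rows except the $n=n_s$ rows of source $s$. Up to a constant factor, $e^G$ is distributed as $\det(I+\Lambda H^\top H)$. Here $\Lambda\succeq0$ is diagonal and $H$ is a standard Gaussian $n\times d$ matrix. This determinant is a nonnegative combination of principal minors of $H^\top H$.

Minors of order above $n$ vanish. A minor of order $j\le n$ is a product of independent $\chi_n^2,\dots,\chi_{n-j+1}^2$, so its geometric mean is at least $e^{-\delta_n}$ times its mean. Superadditivity gives
$$\exp\mathbb E_s\log f\ge e^{-\delta_{n_s}}\,\mathbb E_sf$$
for $f=e^G$, where $\mathbb E_s$ averages over source $s$. By superadditivity again, this also holds for $f=\mathbb E_1\cdots\mathbb E_{s-1}e^G$. Take logarithms and expectations, and sum over $s$. ∎

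For a set $\tau$ of pairs, let $X_\tau$ be the corresponding rows of $X$ and $P_\tau$ the corresponding columns of $P$. Put $w(\tau)=\mathbb E\,e^{G(X_\tau)}$ and $L=I+X\Sigma_0X^\top$. By Cauchy–Binet,
$$e^{G(PX)}=\det(PLP^\top)=\sum_{|\tau|=|\tau'|=r}\det P_\tau\,\det P_{\tau'}\,\det L_{\tau,\tau'}.$$
If $i\in\tau\setminus\tau'$, negating row $i$ of $X$ negates $\det L_{\tau,\tau'}$ and preserves the law of $X$. So these terms have mean zero, and
$$\mathbb E\,e^{G(PX)}=\sum_{|\tau|=r}(\det P_\tau)^2\,w(\tau),\qquad\sum_{|\tau|=r}(\det P_\tau)^2=1.\tag{3}$$
By Jensen's inequality, the code's utility is at most $\log w(\tau)$ for some $\tau$ with $\det P_\tau\ne0$.

Every cut separating a source from the gateway has capacity at least $k\ge|\tau|$. By max-flow min-cut, the pairs in $\tau$ can be forwarded to the gateway and then to the learner. Lem. 2 now gives $\log w(\tau)\le\mathrm{FWD}_\ell+|\mathcal S|(\log k+2)$. ∎

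## Appendix D. Proofs of Theorems 4 and 5

*Proof of Theorem 4.* We have $h_s^\ell\ge0$ and
$$\sum_sp_sh_s^\ell=k_\ell-\operatorname{tr}(I+ZC(p)Z^\top)^{-1}\le k_\ell.$$
Hence $h=\sum_\ell h^\ell$ satisfies $\|h\|_2\le\|h\|_1\le B$ on $\Delta_\varepsilon$. By Eq. (1), $\mathbb E[h\mid p]=\nabla V(p)$.

Let $p^*$ maximize $V$, and let $q=(1-\varepsilon)p^*+\varepsilon\mathbf 1/|\mathcal S|\in\Delta_\varepsilon$. Concavity and $V\ge0$ give $V(q)\ge(1-\varepsilon)V(p^*)$. Projection is nonexpansive, so each update $p\to p'$ satisfies
$$\|p'-q\|^2\le\|p-q\|^2-2\eta\langle h,q-p\rangle+\eta^2B^2.$$
Take expectations and sum over the $K$ rounds. Concavity and $\|p-q\|^2\le2$ then give
$$V(q)-\mathbb E\,V(\hat p)\le\frac1{\eta K}+\frac{\eta B^2}2=\frac{\sqrt2B}{\sqrt K}\le\varepsilon.\qquad∎$$

*Proof of Theorem 5.* Petrank [16] proved that the following problem is NP-hard for some $\alpha>0$. Given a three-dimensional matching instance on $3k$ elements, distinguish whether it has $k$ disjoint triples or at most $(1-\alpha)k$.

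Take $d=3k$, $\Sigma_0=I$ and a link of capacity $k$. For each triple, create a source with covariance $uu^\top$, where $u$ is the triple's indicator vector. One pair has utility $\nu=\mathbb E\log(1+3\xi^2)$. Disjoint triples give orthogonal features, so a perfect matching has utility $k\nu$.

Two pairs from intersecting or equal triples have joint utility at most
$$\mathbb E\log\big[(1+3\xi_1^2)(1+3\xi_2^2)-\xi_1^2\xi_2^2\big]=2\nu-\nu',$$
for an absolute constant $\nu'>0$.

Now suppose that at most $(1-\alpha)k$ triples are disjoint, and take any $k$ forwarded pairs. Remove two with intersecting triples at a time, until the remaining triples are disjoint. This takes at least $\alpha k/2$ steps. By Fischer's inequality, $G$ is subadditive over groups of rows, so the utility is at most $k\nu-\alpha k\nu'/2$. Any $\varepsilon_0<\alpha\nu'/(2\nu)$ therefore works. ∎

## Appendix E. Proof of Theorem 6

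The minors of the learners' transfer matrices $M$ are polynomials in the coding coefficients. Choose coefficients at which every minor that is not identically zero is nonzero. Fix a learner, and let $P^*$ be its orthonormalized matrix under this code, of rank $r^*$. If $r^*=0$, there is nothing to prove. Otherwise, let $\zeta>0$ be the smallest nonzero value of $(\det P^*_\tau)^2$.

Eq. (3) does not use Asm. 1. It shows that the utility of any code is at most $\log w(\tau)$, for some set $\tau$ of columns that are independent in that code. These columns are also independent in our code, so they extend to a column basis $\tau^*$ of $P^*$. Since $w$ is monotone, Eq. (3) for $P^*$ gives
$$\mathbb E\,e^{G(P^*X)}\ge\zeta\,w(\tau^*)\ge\zeta\,w(\tau).$$
Taking the supremum over codes, the function $f=e^{G(P^*X)}$ satisfies $\log\mathbb Ef\ge\mathrm{LIN}_\ell+\log\zeta$.

This $f$ is a positive polynomial of degree at most $n=2r^*$ in Gaussian variables. For such polynomials, Carbery and Wright [17, Thm. 8] show that
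$$\mathbf P[f\le t\,\mathbb Ef]\le c_0\,n\,t^{1/n}\qquad(t>0),$$
with an absolute constant $c_0$. Integrating this bound gives $\mathbb E\log f\ge\log\mathbb Ef-c_0n^2$. The theorem follows with $c$ equal to the largest value of $c_0n^2-\log\zeta$ over the learners. ∎
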